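\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{defn}[prop]{Definition}
\newtheorem{example}[prop]{Example}

\newcommand{\GW}{\mathsf{GW}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\supp}{supp}
\newcommand{\para}[1]{\vspace{2mm}\noindent\textbf{#1}}

\title[Almost Lipschitz Stability of Heat Kernels]{Almost Lipschitz Stability of Heat Kernels\\ in the Gromov--Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
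The heat kernel turns a Riemannian manifold into a family of networks parameterized by time. We determine how this family depends on the geometry, assuming only a lower bound on Ricci curvature and upper bounds on dimension and diameter. Collapsed and singular spaces are allowed. Every coupling that distorts distances by at most $\eps$ distorts the heat kernel at time $t$ by $O(\eps/\sqrt t)$, relative to its on-diagonal size and up to a power of $\log(1/\eps)$. Consequently, all the wavelengths $\lambda_k^{-1/2}$ of the Laplacian move by at most $\eps\,\mathrm{polylog}(1/\eps)$. This is a quantitative form of the spectral convergence theorem of Fukaya and Cheeger--Colding, with the optimal exponent. The kernel estimate is false without a logarithm. We also characterize the weightings of time for which the parameterized Gromov--Wasserstein distance between heat kernels is H\"older equivalent to the geodesic one.
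\end{abstract}

\maketitle

\section{Introduction}

\para{Motivating questions.}
G\'omez, Ma, Needham and Wang~\cite{GMNW} compare parameterized families of kernels by transporting all members of a family with one coupling. Heat kernels are among their leading examples, and their framework contains the spectral Gromov--Wasserstein (GW) distance of M\'emoli~\cite{MemSpec}. Such distances serve as substitutes for a comparison of the underlying geometries, which raises two questions. How much can the heat kernel change when the geometry changes a little? And how must the time scales be weighted if no change of geometry is to go unnoticed? In the graph experiments of~\cite[Sec.~5.4]{GMNW}, the weights are found by a grid search. We answer both questions for spaces whose Ricci curvature is bounded below.

\para{Spectral convergence.}
The qualitative form of the first question is classical. Fukaya~\cite{Fuk} proved that eigenvalues are continuous in the measured Gromov--Hausdorff topology under bounds on sectional curvature, and conjectured that a lower Ricci bound suffices. Cheeger and Colding~\cite{CC} proved the conjecture. Convergence of heat kernels is due to Ding~\cite{Ding}, and convergence of spectra and heat flows on RCD spaces to Gigli, Mondino and Savar\'e~\cite{GMS}. Spectral and metric convergence are compared in~\cite{KK,Honda,HL}. These results do not give a rate.

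The closest quantitative work is that of Burago, Ivanov and Kurylev~\cite{BIK1,BIK2}, who replace the Laplacian by an averaging operator at a scale $\sigma$. A perturbation of size $\eps$ changes the spectrum of that operator by $O(\eps/\sigma)$. Under bounds on sectional curvature and injectivity radius, the replacement costs $O(\sigma)$. Balancing these errors leads to the rate $\eps^{1/2}$. Inagaki~\cite{Ina} studies graph approximations under Ricci bounds in the non-collapsed case. To our knowledge, no H\"older rate has been established under a lower Ricci bound alone.

\para{Contributions.}
Our results hold uniformly over spaces with Ricci curvature at least $-K$, dimension at most $N$ and diameter at most $1$. The two spaces being compared may have different dimensions.

\begin{enumerate}[leftmargin=*,itemsep=1ex]
\item \textbf{Almost Lipschitz stability of heat kernels.} Theorem~\ref{thm:main} compares two heat kernels pointwise, at all times, along any coupling of small metric distortion. The bound is linear in the distortion up to a power of its logarithm. Examples~\ref{ex:scale} and~\ref{ex:log} show that the exponent cannot be improved and that the logarithm cannot be removed.

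\item \textbf{Stability of the whole spectrum.} Theorem~\ref{thm:eigen} gives
\[
\sup_{k\ge1}\big|\lambda_k(X)^{-1/2}-\lambda_k(Y)^{-1/2}\big|\le C\,\eps\log^m(e/\eps),\qquad \eps=\GW_\infty(X,Y).
\]

\item \textbf{A criterion for the parameter measure.} The parameterized GW distance between heat kernels is H\"older equivalent to the geodesic GW distance exactly when the parameter measure gives polynomial weight to small times (Theorem~\ref{thm:nu}).

\item \textbf{The price of omitting small times.} A single time scale, and also M\'emoli's spectral distance, control the geometry only logarithmically. Theorem~\ref{thm:log} determines both moduli up to an iterated logarithm.
\end{enumerate}

\para{The idea of the proof.}
Let $e$ denote the discrepancy between the two resolvents. The Dirichlet energy of a Hopf--Lax evolution, averaged over a time $\sigma$, can be read from distances and masses with error $\eps/\sigma$. The curvature bound implies that this evolution changes the Laplacian of a regular function by only $O(\sigma)$ in total variation. We pair this change with the \emph{difference} of the resolvents, so that it costs $\sigma e$ instead of $\sigma$. Up to logarithms, this gives
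\[
e\le \eps/\sigma+\sigma e,
\]
and hence $e=O(\eps)$. The Laplacian of a Hopf--Lax evolution is a singular measure, so the argument must be run at all locations and scales simultaneously.

\para{Outline.}
Sec.~\ref{sec:prelim} collects definitions and the known facts that we use. Sec.~\ref{sec:stability} proves the stability theorems. Sec.~\ref{sec:comparison} treats the inverse estimates and compares the spectral and geodesic distances.

\section{Preliminary Concepts and Notations}\label{sec:prelim}

\subsection{Gromov--Wasserstein Distances}
Let $(X,\mu_X,d_X)$ and $(Y,\mu_Y,d_Y)$ be compact metric spaces with fully supported probability measures. For a coupling $\gamma$ of these measures, continuous kernels $\omega_X,\omega_Y$, and $p\in[1,\infty]$, put
\[
\dis_p(\gamma,\omega_X,\omega_Y)=\|\omega_X(x,x')-\omega_Y(y,y')\|_{L^p(\gamma\otimes\gamma)} .
\]
The \textbf{GW distance} of~\cite{MemGW} is $\GW_p(X,Y)=\frac12\min_\gamma\dis_p(\gamma,d_X,d_Y)$.

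\subsection{Spaces with Ricci Curvature Bounded Below}
Fix $K\ge0$ and $N\in[1,\infty)$. Let $\M$ be the class of $\mathrm{RCD}(-K,N)$ spaces with a fully supported probability measure and diameter in $(0,1]$. Other diameter bounds reduce to this one by scaling. The class contains every closed connected Riemannian manifold of dimension at most $N$ and such diameter with $\mathrm{Ric}\ge-K$, equipped with normalized volume. The proofs are the same if one only has manifolds in mind. Unless stated otherwise, $C,c>0$ denote constants depending only on $K$ and $N$.

For $X\in\M$, write $V_X(x,r)$ for the measure of an open ball and $\E_X(f)=\int|\nabla f|^2d\mu_X$ for the Dirichlet energy. Let $\Delta$ be the Laplacian, $P_t=e^{t\Delta}$ the heat semigroup, and $h_t$ its continuous, symmetric Markov kernel with respect to $\mu_X$. The positive eigenvalues of $-\Delta$ are $\lambda_1\le\lambda_2\le\cdots$. We use the following known facts.

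\begin{enumerate}[label=(H\arabic*),leftmargin=*,itemsep=1ex]
\item \textbf{Volume growth}~\cite{SturmII}. The space $X$ is compact and geodesic, and $V_X(x,R)\le C(R/r)^NV_X(x,r)$ for $0<r\le R$. In particular, $V_X(x,r)\ge cr^N$ for $r\le1$.

\item \textbf{Gaussian bounds and spectral gap}~\cite{Raj,SturmD,Davies,JLZ}. For $t>0$,
\[
h_t(x,x')+t|\partial_th_t(x,x')|\le C\,V_X(x,\sqrt t)^{-1}e^{-c\,d_X(x,x')^2/t}.
\]
Moreover, $\lambda_1\ge c$, and $|h_t-1|\le Ce^{-ct}$ for $t\ge1$. By (H1), the mass of $h_t(x,\cdot)$ at distance at least $R$ from $x$ is at most $Ce^{-cR^2/t}$, and $|P_tf-f|\le C\sqrt t\,\Lip f$.

\item \textbf{Wasserstein contraction}~\cite{AGSDuke}. We have $\mathsf W_2\big(h_t(x,\cdot)\mu_X,h_t(x',\cdot)\mu_X\big)\le e^{Kt}d_X(x,x')$.

\item \textbf{Gradient estimates}~\cite{AGSDuke,AGSBE}. For Sobolev, bounded and Lipschitz $f$, respectively, the following three inequalities hold almost everywhere:
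\[
|\nabla P_tf|^2\le e^{2Kt}P_t|\nabla f|^2,\qquad
2te^{-2Kt}|\nabla P_tf|^2\le P_t(f^2)-(P_tf)^2\le 2te^{2Kt}(\Lip f)^2 .
\]
A continuous Sobolev function with $|\nabla f|\le\Lambda$ almost everywhere is $\Lambda$-Lipschitz. Hence $\Lip P_tf\le e^{Kt}\Lip f$ and $\Lip P_tf\le C\min(t,1)^{-1/2}\|f\|_\infty$.

\item \textbf{The Hopf--Lax formula.} For a $\Lambda$-Lipschitz function $u$, let
\[
Q_su(x)=\min_{x'}\big\{u(x')+d_X(x,x')^2/(2s)\big\}.
\]
Then $Q_su$ is $2\Lambda$-Lipschitz, $0\le u-Q_su\le s\Lambda^2/2$, and every minimizer satisfies $d_X(x,x')\le2s\Lambda$. For $0<s<s'$,
\[
\int(Q_su-Q_{s'}u)\,d\mu_X=\frac12\int_s^{s'}\E_X(Q_\tau u)\,d\tau .
\]
This is the Hamilton--Jacobi equation on length spaces~\cite[Sec.~3]{AGSInv}, combined with Cheeger's theorem that $|\nabla f|$ equals the local Lipschitz constant almost everywhere~\cite{Cheeger}.
\end{enumerate}

\subsection{Heat Kernels as Parameterized Measure Networks}

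\begin{defn}[Heat Network]\label{def:heat}
Let $\nu$ be a probability measure on $[0,1]$. The \textbf{heat network} of $X\in\M$ is $\cH_X=(X,\mu_X,[0,1],\nu,\omega_X)$, where $\omega_X^t=t^{(N+1)/2}h^X_t$ and $\omega_X^0=0$.
\end{defn}

By (H1) and (H2), we have $0\le\omega_X^t\le C\sqrt t$, and $t\mapsto\omega_X^t$ is continuous in the uniform norm. Thus $\cH_X$ is a parameterized measure network in the sense of~\cite{GMNW}. Their distance for a fixed parameter space, with exponents $p,q\in[1,\infty]$, is
\[
\GW_{\mathsf C}(\cH_X,\cH_Y)=\tfrac12\inf_\gamma\big\|\dis_p(\gamma,\omega_X^t,\omega_Y^t)\big\|_{L^q(\nu(dt))}.
\]
We also consider the distance at one time $t_0$, used for graphs in~\cite{CN}, and M\'emoli's spectral distance~\cite{MemSpec}:
\[
\GW_p^{t_0}(X,Y)=\tfrac12\inf_\gamma\dis_p(\gamma,h^X_{t_0},h^Y_{t_0}),\qquad
\GW_p^{\rm spec}(X,Y)=\inf_\gamma\sup_{t>0}e^{-2(t+1/t)}\dis_p(\gamma,h^X_t,h^Y_t).
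\]

\section{Stability of Heat Kernels}\label{sec:stability}

\subsection{The Main Estimate}
Put $\Phi(\eps)=\eps\log^m(e/\eps)$ and $\Phi(0)=0$, where $m$ is a sufficiently large constant depending only on $N$.

\begin{theorem}\label{thm:main}
Let $X,Y\in\M$ and $0<\eps\le1$, and let $\gamma$ be a coupling with $\dis_\infty(\gamma,d_X,d_Y)\le\eps$. For all $(x,y),(x',y')\in\supp\gamma$ and all $t\ge\eps^2$,
\[
\big|h^X_t(x,x')-h^Y_t(y,y')\big|\le\frac{C\,\Phi(\eps)}{\sqrt t\;V_X(x,\sqrt t)} .
\]
\end{theorem}

The proof occupies the next three subsections.

\subsection{Two Semigroups on One Space}\label{sec:common}

\subsubsection{The Common Space.}
Let $S=\supp\gamma$, with points $z=(x,y)$ and metric $d=\max(d_X,d_Y)$. It projects onto both $X$ and $Y$, and
\[
d-\eps\le d_X,\ d_Y\le d .
\]
We regard functions on $X$ or $Y$ as functions on $S$. Balls $B(z,r)$ refer to $d$, while norms and inner products refer to $\gamma$. Define
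\[
P^X_tH(z)=\int h^X_t(x,x')H(z')\,\gamma(dz'),\qquad R^X=\int_0^\infty e^{-\tau}P^X_{\tau r^2}\,d\tau,
\]
and likewise $P^Y_t$ and $R^Y$. The scale $r$ will be clear from the context. These are symmetric Markov operators. They act by taking the conditional expectation given $x$ (or $y$) and then applying $e^{t\Delta}$ or $(1-r^2\Delta)^{-1}$. Write $k_t=h^X_t-h^Y_t$, a kernel on $S$.

Put $V(z,r)=V_X(x,r)$, so that $\gamma(B(z,r))\le V(z,r)$. For $r\ge\eps$ we have $V_X(x,r)\le V_Y(y,2r)\le CV_Y(y,r)$, and the same with $X$ and $Y$ interchanged. Therefore
\begin{equation}\label{eq:gauss}
h^X_t(x,x')+h^Y_t(y,y')\le C\,V(z,\sqrt t)^{-1}e^{-c\,d(z,z')^2/t}\qquad(t\ge\eps^2).
\end{equation}
Let $A\ge1$ be the least number such that
\begin{equation}\label{eq:A}
|k_t(z,z')|\le\frac{A\,\eps}{\sqrt t\;V(z,\sqrt t)}\qquad\text{for all }t\ge\eps^2\text{ and }z,z'\in S.
\end{equation}
By \eqref{eq:gauss} and (H2), $A\le C/\eps$. So we may assume that $\eps$ is smaller than any given constant depending on $K$ and $N$. Interchanging $X$ and $Y$ changes $A$, and $V(z,r)$ for $r\ge\eps$, by bounded factors only.

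\subsubsection{Conventions on Errors.}
Set $L=\log^2(1/\eps)$. We write $a\lesssim b$ if $a\le CL^{m'}b$ with $m'$ depending only on $N$. We will prove that $A\lesssim\sqrt A$. This gives $A\lesssim1$, which is Theorem~\ref{thm:main}.

A quantity is \textbf{negligible} if its absolute value is at most $C_j\eps^j$ for every $j$, with $C_j$ depending only on $j,K,N$. For example, $\eps^{-C}e^{-cL}$ is negligible. All radii below are at least $\eps$ and all volumes are at least $c\eps^N$, so negligible errors are absorbed by the other terms. The tail bound in (H2) gives the following principle.

\begin{enumerate}[label=(T),leftmargin=*]
\item Let $\eps\le r\le1$, and suppose that $|H|\le C\eps^{-C}$ and that $H$ is negligible outside $U\subset S$. Then $R^XH$, $R^YH$, and $P^X_tH$, $P^Y_tH$ for $t\le r^2$, are negligible at distance at least $Lr/4$ from $U$.
\end{enumerate}

Indeed, such points are at distance at least $Lr/8$ from $U$ in both $d_X$ and $d_Y$, and $\int_0^\infty e^{-\tau-cL^2/\tau}d\tau\le Ce^{-c'L}$.

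\subsection{Comparison of Resolvents}
In this subsection, fix $z_0\in S$ and $r\in[\eps,1]$, and put
\[
\delta=\eps/r,\qquad V_0=V(z_0,r).
\]
A \textbf{bump} at $(z_0,r)$ is a function $F$ on $S$ with $|F|\le1$ and $\Lip F\le1/r$ that vanishes outside $B(z_0,Lr)$. By (H1), $\gamma(B(z_0,3Lr))\lesssim V_0$.

\begin{prop}\label{prop:weak}
For any two bumps $F,G$ at $(z_0,r)$,
\[
\big|\ip{F}{(R^X-R^Y)G}\big|\lesssim\sqrt A\,\delta\,V_0 .
\]
\end{prop}

We need two lemmas about continuous functions $H$ on $S$ that satisfy
\begin{equation}\label{eq:morrey}
\|H\|_\infty\le C/\delta,\qquad \int_{B(z,R)}|H|\,d\gamma\le C\,(1+r/R)\,V(z,R)\quad\text{for all }z\in S,\ R\ge\eps .
\end{equation}
The model for such a function is the area measure of a hypersurface, smoothed at scale $\eps$.

\begin{lemma}\label{lem:potential}
If $H$ satisfies \eqref{eq:morrey}, then $\|(R^X-R^Y)H\|_\infty\lesssim A\delta$.
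\end{lemma}

\begin{proof}
In the integrals defining the resolvents, the range $\tau\le\delta^2$ contributes at most $2\delta^2\|H\|_\infty\le C\delta$. Let $t=\tau r^2\ge\eps^2$. The part of $\int k_t(z,z')H(z')\gamma(dz')$ outside $B(z,L\sqrt t)$ is negligible. By \eqref{eq:A}, \eqref{eq:morrey} and (H1), the rest is at most
\[
\frac{CA\eps}{\sqrt t}\Big(1+\frac r{\sqrt t}\Big)\frac{V(z,L\sqrt t)}{V(z,\sqrt t)}\lesssim A\delta\,(\tau^{-1/2}+\tau^{-1})
\]
in absolute value. Finally, $\int_{\delta^2}^\infty e^{-\tau}(\tau^{-1/2}+\tau^{-1})\,d\tau\le C\log(e/\delta)\lesssim1$.
\end{proof}

The second lemma is the heart of the argument. It replaces a bump by a nearby function on which the resolvents can be compared without any reference to $A$. Step~3 uses the fact that the Hopf--Lax formula propagates upper bounds on the Laplacian. That fact, and its derivation from Wasserstein contraction, are due in this setting to Mondino and Semola~\cite{MS}; see also~\cite{Gigli}.

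\begin{lemma}\label{lem:HL}
Let $F$ be a bump at $(z_0,r)$ and let $\delta\le\sigma\le1$. There is a continuous function $\rho$ on $X$ that satisfies \eqref{eq:morrey} and the two upper bounds
\[
\|\rho-F\|_1\lesssim\sigma V_0,\qquad \ip{\rho}{(R^X-R^Y)\rho}\lesssim\frac\delta\sigma V_0 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: moving functions between the spaces.}
For a $\Lambda$-Lipschitz function $H$ on $S$, define
\[
H^X(x)=\min_{z'\in S}\{H(z')+\Lambda d_X(x,x')\},
\]
and define $H^Y$ in the same way. Then $H^X$ is $\Lambda$-Lipschitz on $X$, and $H-\Lambda\eps\le H^X\le H$ on $S$. If $|H|\le1$ and $\Lambda\ge1/r$, a minimizer $z'$ satisfies $d(z,z')\le3r$ and $H(z')\le H^X(x)\le H(z)$.

Let $f=F^X$, formed with the constant $1/r$, and let $u=R^Xf$. Then $|f|,|u|\le1$ and $r^2\Delta u=u-f$. By (H4), $u$ is $\Lambda$-Lipschitz with $\Lambda=C_0/r$, for a constant $C_0\ge1$. Let $v=u^Y$, formed with this $\Lambda$. For $s\in[\sigma,2\sigma]$, put
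\[
\varphi_s=Q_{sr^2}u\quad\text{on }X,\qquad \psi_s=Q_{sr^2}v\quad\text{on }Y .
\]
These functions are bounded by $1$ and are $2\Lambda$-Lipschitz, and $0\le u-\varphi_s\le C\sigma$. Their minimizers lie within distance $2C_0sr$, and $\varphi_s(x)$ lies between $u(x)$ and the value of $u$ at a minimizer; the same holds for $\psi_s$ and $v$. Together with (T), this shows that
\begin{equation}\label{eq:local}
f,\ u,\ v,\ \varphi_s,\ \psi_s\quad\text{are negligible outside }B(z_0,2Lr).
\end{equation}
In particular, $\|f-F\|_1\lesssim\delta V_0$.

\emph{Step 2: comparing the energies.}
Let $(x,y)\in S$, let $x'$ be a minimizer for $\varphi_s(x)$, and choose $y'$ with $(x',y')\in S$. Since $|u-v|\le C_0\delta$ and $s\ge\delta$,
\[
\psi_s(y)-\varphi_s(x)\le C_0\delta+\frac{2\eps\,d_X(x,x')+\eps^2}{2sr^2}\le C\delta .
\]
The same argument bounds $\varphi_s-\psi_s$. With \eqref{eq:local}, we obtain
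\begin{equation}\label{eq:close}
\|\varphi_s-\psi_s\|_\infty\le C\delta,\qquad\|\varphi_s-\psi_s\|_1\lesssim\delta V_0 .
\end{equation}
Applying (H5) on both spaces gives
\[
r^2\int_\sigma^{2\sigma}\big(\E_Y(\psi_s)-\E_X(\varphi_s)\big)\,ds
=2\int\big[(\psi_\sigma-\varphi_\sigma)-(\psi_{2\sigma}-\varphi_{2\sigma})\big]\,d\gamma\lesssim\delta V_0 .
\]
Write $\cQ_X(g)=\|g\|_2^2+r^2\E_X(g)$, and similarly $\cQ_Y$. By the last two displays, we can fix $s\in[\sigma,2\sigma]$ such that $\varphi=\varphi_s$ and $\psi=\psi_s$ satisfy
\begin{equation}\label{eq:energy}
\cQ_Y(\psi)-\cQ_X(\varphi)\lesssim\frac\delta\sigma V_0 .
\end{equation}

\emph{Step 3: the Laplacian changes little in $L^1$.}
This step takes place on $X$. For $0<b\le\eps^2$, define the continuous functions
\[
\varphi^b=\frac1b\int_0^bP_t\varphi\,dt,\qquad \rho^b=(1-r^2\Delta)\varphi^b=\varphi^b-\frac{r^2}b(P_b\varphi-\varphi).
\]
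By (H2), $|\varphi^b-\varphi|\le C\delta$, so $|\varphi^b-u|\le C\sigma$. Fix $x$ and a minimizer $x'$ for $\varphi(x)$. Integrate the inequality
\[
\varphi(x_1)\le u(x_2)+d_X(x_1,x_2)^2/(2sr^2)
\]
against an optimal coupling of $h_b(x,\cdot)\mu_X$ and $h_b(x',\cdot)\mu_X$. By (H3),
\[
P_b\varphi(x)\le P_bu(x')+e^{2Kb}\big(\varphi(x)-u(x')\big).
\]
Subtract $\varphi(x)$, multiply by $r^2/b$, and use $r^2\Delta u=u-f$:
\begin{equation}\label{eq:lap}
\frac{r^2}b(P_b\varphi-\varphi)(x)\le\frac1b\int_0^bP_t(u-f)(x')\,dt+C\big(\varphi(x)-u(x')\big).
\end{equation}
Here $0\le\varphi(x)-u(x')=d_X(x,x')^2/(2sr^2)\le C\sigma$. Since $u-f$ is $2\Lambda$-Lipschitz, the first term on the right differs from $(u-f)(x)$ by at most $C\Lambda(\eps+\sigma r)\le C\sigma$. Therefore
\begin{equation}\label{eq:onesided}
\rho^b\ge f-C\sigma\quad\text{everywhere}.
\end{equation}
Outside $B(z_0,3Lr)$, the functions $f$ and $\varphi^b$ and the right side of \eqref{eq:lap} are negligible, uniformly in $b$, by \eqref{eq:local} and (T). Hence $\int(f-\rho^b)_+\lesssim\sigma V_0$. On the other hand,
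\[
\int\rho^b=\int\varphi\le\int u=\int f,
\]
so $\int(\rho^b-f)_+\le\int(f-\rho^b)_+$. We conclude that, uniformly in $b$,
\begin{equation}\label{eq:L1}
\|\rho^b-F\|_1\lesssim\sigma V_0,\qquad\|\rho^b\|_1\lesssim V_0 .
\end{equation}
From now on, let $\rho=\rho^{\eps^2}$ and $\bar\varphi=\varphi^{\eps^2}$.

\emph{Step 4: verification of \eqref{eq:morrey}.}
We have $|\rho|\le1+C(r^2/\eps^2)\Lambda\eps\le C/\delta$. By \eqref{eq:onesided}, $|\rho|\le\rho+C$, and by (H4), $\Lip\bar\varphi\le C/r$. Given $z=(x,y)$ and $R\ge\eps$, let $\chi=\min\{1,(2-d_X(x,\cdot)/R)_+\}$. Integration by parts and (H1) give
\[
\int_{B(z,R)}|\rho|\,d\gamma\le\int\chi\,(\rho+C)\le\int\chi\,(\bar\varphi+C)+r^2\int|\nabla\chi||\nabla\bar\varphi|\le C(1+r/R)V(z,R).
\]

\emph{Step 5: the variational inequality.}
Since $R^X\rho=\bar\varphi$, we have $\ip{\rho}{R^X\rho}=\ip{\rho}{\bar\varphi}=\cQ_X(\bar\varphi)$. As $b\to0$, $\varphi^b\to\varphi$ in the Sobolev norm, so \eqref{eq:L1} gives
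\begin{equation}\label{eq:smooth}
\cQ_X(\varphi)-\cQ_X(\bar\varphi)=\lim_{b\to0}\ip{\rho^b+\rho}{\varphi-\bar\varphi}\lesssim\delta V_0 .
\end{equation}
The Dirichlet principle on $Y$ gives $\ip{\rho}{R^Y\rho}\ge2\ip{\rho}{\psi}-\cQ_Y(\psi)$. Consequently,
\[
\ip{\rho}{(R^X-R^Y)\rho}\le2\ip{\rho}{\bar\varphi-\psi}+\cQ_Y(\psi)-\cQ_X(\bar\varphi).
\]
The first term is at most $C\delta\|\rho\|_1\lesssim\delta V_0$, by \eqref{eq:close} and \eqref{eq:L1}. The remaining difference is $\lesssim\delta V_0/\sigma$, by \eqref{eq:energy} and \eqref{eq:smooth}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
The functions $(F\pm G)/2$ are bumps, so by polarization we may assume that $G=F$. If $\sqrt A\,\delta>1$, the claim follows from $\|F\|_2^2\lesssim V_0$. Otherwise, apply Lemma~\ref{lem:HL} with $\sigma=A^{-1/2}$. The function $F+\rho$ satisfies \eqref{eq:morrey}. By symmetry of the resolvents and Lemma~\ref{lem:potential},
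\begin{align*}
\ip{F}{(R^X-R^Y)F}&=\ip{\rho}{(R^X-R^Y)\rho}+\ip{F-\rho}{(R^X-R^Y)(F+\rho)}\\
&\lesssim\frac\delta\sigma V_0+\sigma V_0\cdot A\delta=2\sqrt A\,\delta V_0 .
\end{align*}
Interchanging $X$ and $Y$ gives the bound with the opposite sign.
\end{proof}

\subsection{From Resolvents Back to Kernels}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $t\ge\eps^2$ and $z,z'\in S$, and put $\Lambda=1/(\sqrt t\,V(z,\sqrt t))$. It suffices to show that
\begin{equation}\label{eq:goal}
|k_t(z,z')|\lesssim\sqrt A\,\eps\Lambda,
\end{equation}
since then $A\lesssim\sqrt A$ by minimality. If $t\le4\eps^2$, this follows from \eqref{eq:gauss}. If $t\ge L$, it follows from $|k_t|\le Ce^{-ct}$. If $t\le L$ and $d(z,z')>L\sqrt t$, then $k_t(z,z')$ is negligible. So assume that $4\eps^2\le t\le L$ and $d(z,z')\le L\sqrt t$. By (H1), $V(z,\sqrt t)\lesssim V(z',\sqrt t)\lesssim V(z,\sqrt t)$.

On either space, $\Delta^jh_b(x,\cdot)=P_{b/2}\Delta^jh_{b/2}(x,\cdot)$. Thus (H2) and (H4) give
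\begin{equation}\label{eq:lipkernel}
\Lip\big(\Delta^jh_b(x,\cdot)\big)\le\frac{C}{b^j\min(b,1)^{1/2}\,V_X(x,\sqrt b)}\qquad(j=0,1),
\end{equation}
and likewise on $Y$. We interpolate between the two kernels by setting
\[
f_a=h^X_a(x,\cdot),\qquad g_a=h^Y_{t-a}(y',\cdot),\qquad\Psi(a)=\ip{f_a}{g_a}.
\]
For $a\le t/2$ we have $\Lip g_a\lesssim\Lambda$. Also $\int f_{\eps^2}\,d(z,\cdot)\,d\gamma\le C\eps$. Together with the bound on $\partial_th_t$, these facts give
\begin{equation}\label{eq:endpoint}
|\Psi(\eps^2)-h^Y_t(y,y')|\lesssim\eps\Lambda .
\end{equation}

Now fix $a\in[\eps^2,t/2]$ and let $r=\min(\sqrt a,1)$, so that $\eps\le r\le1$ and $r^2\le a\lesssim r^2$. Put
\[
F=(1-r^2\Delta_X)f_a,\qquad G=(1-r^2\Delta_Y)g_a .
\]
Then $R^XF=f_a$ and $R^YG=g_a$, so
\[
r^2\Psi'(a)=r^2\big(\ip{\Delta_Xf_a}{g_a}-\ip{f_a}{\Delta_Yg_a}\big)=\ip{f_a}{G}-\ip{F}{g_a}=\ip{F}{(R^X-R^Y)G}.
\]
Both resolvents fix constants, so we may replace $G$ by $G_0=G-G(z)$. By (H2) and \eqref{eq:lipkernel},
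\[
\|F\|_\infty+r\Lip F\le C/V(z,r),\qquad\Lip G_0\lesssim\Lambda .
\]
Moreover, $F$ is negligible outside $B(z,Lr/4)$; when $r=1$, this ball is all of $S$. By (T), $(R^X-R^Y)F$ is negligible outside $B(z,Lr/2)$.

Let $\chi$ be a nonnegative bump at $(z,r)$ that equals $1$ on $B(z,Lr/2)$. Up to a negligible error,
\[
r^2\Psi'(a)=\ip{\chi F}{(R^X-R^Y)(\chi G_0)} .
\]
The functions $\chi F$ and $\chi G_0$ are multiples of bumps at $(z,r)$, with factors $\lesssim1/V(z,r)$ and $\lesssim r\Lambda$, respectively. Proposition~\ref{prop:weak} therefore gives $r^2|\Psi'(a)|\lesssim\sqrt A\,\eps\Lambda$, and so $|\Psi'(a)|\lesssim\sqrt A\,\eps\Lambda/a$. Integrating over $[\eps^2,t/2]$ and using \eqref{eq:endpoint}, we get
\[
|\Psi(t/2)-h^Y_t(y,y')|\lesssim\sqrt A\,\eps\Lambda .
\]
Interchanging $(X,z)$ with $(Y,z')$ leaves $\Psi(t/2)$ unchanged and gives the same bound for $|\Psi(t/2)-h^X_t(x,x')|$. This proves \eqref{eq:goal}.
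\end{proof}

\subsection{Stability of the Spectrum}

\begin{theorem}\label{thm:eigen}
For all $X,Y\in\M$,
\[
\sup_{k\ge1}\big|\lambda_k(X)^{-1/2}-\lambda_k(Y)^{-1/2}\big|\le C\,\Phi\big(\GW_\infty(X,Y)\big).
\]
\end{theorem}

\begin{proof}
Take an optimal coupling $\gamma$ and $\eps=2\GW_\infty(X,Y)$; if the distance vanishes, let $\eps\to0$ at the end. Since $\lambda_1\ge c$, we may assume that $\eps$ is small. Let $\Pi$ be the projection of $L^2(\gamma)$ onto constants. The operator
\[
T^X=\frac1{\sqrt\pi}\int_0^\infty t^{-1/2}(P^X_t-\Pi)\,dt
\]
is compact and nonnegative, and its nonzero eigenvalues are the numbers $\lambda_k(X)^{-1/2}$. The same holds for $T^Y$. By the min-max principle, it suffices to prove that $\|T^X-T^Y\|_{\rm op}\lesssim\eps$.

For $\eps^2\le t\le L$, use Theorem~\ref{thm:main} on $B(z,L\sqrt t)$ and \eqref{eq:gauss} outside it. Schur's test gives
\[
\|P^X_t-P^Y_t\|_{\rm op}\le\sup_z\int|k_t(z,z')|\,\gamma(dz')\lesssim\eps/\sqrt t .
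\]
Hence
\[
\|T^X-T^Y\|_{\rm op}\lesssim\int_0^{\eps^2}t^{-1/2}dt+\int_{\eps^2}^L\frac\eps t\,dt+\int_L^\infty e^{-ct}dt\lesssim\eps. \qedhere
\]
\end{proof}

\subsection{Sharpness}

\begin{example}[The Exponent]\label{ex:scale}
Let $X$ and $Y$ be circles of lengths $1$ and $1-\eps$, with $\eps\le1/2$. Then $\GW_\infty(X,Y)\le\eps/4$, while their first wavelengths $\lambda_1^{-1/2}$ differ by $\eps/(2\pi)$. On a circle of length $\ell$ we have $\iint h_t^2=\sum_{j\in\mathbb Z}e^{-8\pi^2j^2t/\ell^2}$, which has positive derivative in $\ell$. The kernels are bounded for fixed $t$, so every coupling satisfies $\dis_1(\gamma,h^X_t,h^Y_t)\ge c_t\eps$ with $c_t>0$. Thus the power of $\eps$ in both theorems is optimal.
\end{example}

\begin{example}[The Logarithm]\label{ex:log}
We show that Theorem~\ref{thm:main} fails with $m=0$ when $K=1$ and $N=3$. Let $X=\mathbb R^2/\mathbb Z^2$. Choose a smooth vector field $\xi_0$ supported in $\{1/8<|x|<1/4\}$ with $b=\int x_1|x|^{-2}\operatorname{div}\xi_0\,dx\ne0$. For small $\eps$, put
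\[
J=\lfloor\tfrac14\log_2(1/\eps)\rfloor,\qquad\xi(x)=\eps\sum_{j=0}^J\xi_0(2^jx),\qquad w=\operatorname{div}\xi
\]
on $[-\frac12,\frac12]^2$. The summands have disjoint supports. Hence $\|\xi\|_\infty+\|w\|_1\le C\eps$, $\|w\|_{C^1}\le C\eps^{1/2}$, $\|w\|_{C^2}\le C\eps^{1/4}$, and $\int|\nabla w|\log(1/|x|)\,dx\le C\eps J^2$.

Let $Y$ be the same torus with measure $(1+w)\,dx$. Its Bakry--\'Emery tensor in dimension $3$ is $-\nabla^2w/(1+w)$, so $Y\in\M$. The flow of $-\xi/(1+\tau w)$, for $0\le\tau\le1$, carries $\mu_X$ to $\mu_Y$ and moves points by at most $C\eps$. It defines a coupling $\gamma$ with $\dis_\infty(\gamma,d_X,d_Y)\le C\eps$.

In this example, let both semigroups act on functions on the torus. For $f=\sin2\pi x_1$, Duhamel's formula reads
\[
P^Y_sf-P^X_sf=\int_0^sP^X_{s-a}\big(\nabla\log(1+w)\cdot\nabla P^Y_af\big)\,da .
\]
By (H4), this function is $C\eps^{1/2}$-Lipschitz for $s\le1$. Substituting that bound into the right side gives
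\[
(P^Y_1f-P^X_1f)(0)=\int\Gamma\,\partial_1w\,dx+O(\eps^{3/2}J^2),\qquad
\Gamma(x)=2\pi\cos(2\pi x_1)\int_0^1e^{-4\pi^2a}h^X_{1-a}(0,x)\,da .
\]
The Gaussian formula for $h^X$ shows that $\Gamma(x)+e^{-4\pi^2}\log|x|$ is Lipschitz on $\{|x|\le1/4\}$. Integrating by parts and rescaling each summand of $w$, we find
\[
(P^Y_1f-P^X_1f)(0)=e^{-4\pi^2}b\,(J+1)\,\eps+O(\eps).
\]
Since $f$ and $P_1^Yf$ are uniformly Lipschitz, the absolute value of the left side is at most $\dis_\infty(\gamma,h^X_1,h^Y_1)+C\eps$. Therefore $\dis_\infty(\gamma,h^X_1,h^Y_1)\ge c\,\eps\log(1/\eps)$.
\end{example}

\section{Comparisons Between Spectral and Geodesic Distances}\label{sec:comparison}

In this section $\gamma$ is an arbitrary coupling. The definitions of $P^X_t$, $P^Y_t$ and $k_t$ from Sec.~\ref{sec:common} still make sense, and we keep this notation.

\subsection{Changing the Exponent}
We first show that all the geodesic GW distances are H\"older equivalent on $\M$. Related estimates appear in~\cite{MemGW} for doubling spaces and in~\cite{BJR} for Wasserstein distances.

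\begin{lemma}\label{lem:round}
Let $X,Y\in\M$.
\begin{enumerate}[leftmargin=*]
\item Suppose that all open $r$-balls in $X$ and $Y$ have measure at least $v>0$. Suppose also that a coupling $\gamma$ gives mass greater than $1-v$ to a Borel set $S_0$ with $|d_X-d_Y|\le4r$ on $S_0\times S_0$. Then $\GW_\infty(X,Y)\le4r$.
\item For $p<\infty$, we have $\GW_p\le\GW_\infty\le C\,\GW_p^{\,p/(p+2N)}$, where the superscript denotes a power.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Extend $d_X$ and $d_Y$ to a metric on $X\sqcup Y$ by
\[
D(x,y)=\inf_{(x',y')\in S_0}\{d_X(x,x')+2r+d_Y(y',y)\}.
\]
Every $r$-ball of $Y$ meets the projection of $S_0$, so every point of $Y$ is within $3r$ of $X$. Let $U\subset X$ be closed and nonempty, and write $U^s$ for its closed $s$-neighborhood. We claim that $\mu_X(U)\le\mu_Y(U^{4r})$.

If $X\subset U^r$, then $Y\subset U^{4r}$. Otherwise, by connectedness, some point of $X$ has distance exactly $r$ from $U$. Its open $r$-ball lies in $U^{2r}\setminus U$, and hence $\mu_Y(U^{4r})\ge\mu_X(U^{2r})-v\ge\mu_X(U)$. This proves the claim. By Strassen's theorem~\cite{Str}, the claim implies the existence of a coupling supported on $\{D\le4r\}$. Its distortion is at most $8r$.

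(2) The first inequality is immediate. For the second, take an optimal coupling for $\GW_p$ and any $r>C\,(\GW_p)^{p/(p+2N)}$. We may assume that $r\le1$, and we put $v=cr^N$ as in (H1). Call a pair $z,z'$ \emph{bad} if $|d_X-d_Y|(z,z')>r$. If $C$ is large, Markov's inequality shows that the bad pairs have measure less than $v^2/3$. Let $S_0$ consist of the points whose bad partners have measure at most $v/3$. Then $\gamma(S_0)>1-v$.

Given $z_1,z_2\in S_0$, there is a point $z'$ with $d_X(x_1,x')<r$ that is a bad partner of neither. Then $d_Y(y_1,y')<2r$, so $|d_X-d_Y|(z_1,z_2)\le4r$. Now apply (1).
\end{proof}

In particular, Theorem~\ref{thm:eigen} gives a H\"older rate with respect to every $\GW_p$.

\subsection{Recovering the Metric from the Heat Kernel}
Varadhan's formula recovers distances from exponentially small values of the heat kernel, so it does not tolerate polynomially small errors. We recover Lipschitz functions from their variances instead. This is a quantitative use of the description of the metric through the carr\'e du champ; see~\cite{AGSBE}.

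\begin{prop}\label{prop:inverse}
Let $X,Y\in\M$ and $0<t\le1$. If some coupling satisfies $\dis_1(\gamma,h^X_t,h^Y_t)\le t^{2+N/2}$, then $\GW_\infty(X,Y)\le C\sqrt t$.
\end{prop}

\begin{proof}
Let $\kappa(z)=\int|k_t(z,z')|\gamma(dz')$. Then $\|\kappa\|_1\le t^{2+N/2}$, so $P^Y_t\kappa\le Ct^2$ by (H1) and (H2). Let $f$ be a $1$-Lipschitz function on $X$ with $|f|\le1$, and let $g$ be its conditional expectation given $y$. By Jensen's inequality and (H4) on $X$,
\[
P^Y_t(g^2)-(P^Y_tg)^2\le P^Y_t(f^2)-(P^Y_tf)^2\le2te^{2Kt}+3\kappa .
\]
By (H4) on $Y$, it follows that $|\nabla P^Y_tf|^2\le1+Ct+C\kappa/t$ almost everywhere. The first inequality of (H4) then gives $\Lip P^Y_{2t}f\le1+Ct$. Furthermore,
\[
|P^Y_{2t}f-P^X_{2t}f|\le|(P^Y_t-P^X_t)P^X_tf|+|P^Y_t(P^Y_t-P^X_t)f|\le\kappa+Ct^2 .
\]
Since $|P^X_{2t}f-f|\le C\sqrt t$, we get $|P^Y_{2t}f-f|\le C\sqrt t$ on the set $S_0=\{\kappa\le\sqrt t\}$.

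For $z,z'\in S_0$, the choice $f=d_X(x,\cdot)$ yields
\[
d_X(x,x')\le(1+Ct)\,d_Y(y,y')+C\sqrt t\le d_Y(y,y')+C\sqrt t .
\]
The reverse inequality holds by symmetry. Markov's inequality gives $\gamma(S_0)\ge1-t^{N/2}$. Apply Lemma~\ref{lem:round}(1) with $r$ a large constant multiple of $\sqrt t$; if this $r$ exceeds $1$, the conclusion is trivial.
\end{proof}

\subsection{Choosing the Parameter Measure}

\begin{theorem}\label{thm:nu}
Let $\nu$ be a probability measure on $[0,1]$ and let $p,q\in[1,\infty]$.
\begin{enumerate}[leftmargin=*]
\item For all $X,Y\in\M$, writing $g=\GW_\infty(X,Y)$,
\[
\frac12\int_{[0,cg^2]}t^{N+5/2}\,\nu(dt)\le\GW_{\mathsf C}(\cH_X,\cH_Y)\le C\,\Phi(g).
\]
For Lebesgue measure, the left side is a constant multiple of $g^{2N+7}$.
\item Let $q<\infty$. The distances $\GW_{\mathsf C}(\cH_X,\cH_Y)$ and $\GW_p(X,Y)$ are H\"older equivalent on $\M$, meaning that each is bounded by a multiple of a positive power of the other, if and only if there are $a,b>0$ such that
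\begin{equation}\label{eq:criterion}
M_\nu(\tau):=\int_{[0,\tau]}t\,\nu(dt)\ge a\,\tau^b\qquad\text{for all }\tau\in(0,1].
\end{equation}
\end{enumerate}
\end{theorem}

The necessity of \eqref{eq:criterion} comes from the following example.

\begin{example}[Small Circles]\label{ex:circles}
Let $X$ and $Y$ be circles of lengths $\ell$ and $2\ell$, where $\ell\le1$. Their mean distances differ by $\ell/4$, so $\GW_p(X,Y)\ge\ell/8$ for every $p$. By the Fourier expansion of the kernels, every coupling satisfies $|k_t|\le Ce^{-ct/\ell^2}$ for $t\ge\ell^2$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:nu}]
(1) Take an optimal coupling for $\GW_\infty$ and $\eps=2g$, or let $\eps\to0$ if $g=0$. For $\eps^2\le t\le1$, Theorem~\ref{thm:main} and (H1) give
\begin{equation}\label{eq:uniform}
t^{(N+1)/2}|k_t|\le C\,\Phi(\eps).
\end{equation}
For $t<\eps^2$, the same bound holds because $0\le\omega^t_X,\omega^t_Y\le C\sqrt t$. This proves the upper bound.

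By Proposition~\ref{prop:inverse}, every coupling satisfies $\dis_1(\gamma,h^X_t,h^Y_t)>t^{2+N/2}$ for all $0<t\le cg^2$. Multiplying by $t^{(N+1)/2}$ and integrating proves the lower bound for $p=q=1$, and hence for all $p,q$.

(2) By Jensen's inequality, the integral in (1) is at least $M_\nu(cg^2)^{N+5/2}$. So \eqref{eq:criterion}, part (1) and Lemma~\ref{lem:round}(2) imply H\"older equivalence.

Conversely, for the circles of Example~\ref{ex:circles}, split the time integral at $t=\ell$:
\[
\GW_{\mathsf C}(\cH_X,\cH_Y)\le C\Big(\int_{[0,\ell]}t^{q/2}\nu(dt)\Big)^{1/q}+Ce^{-c/\ell}\le C\,M_\nu(\ell)^{1/(2q)}+Ce^{-c/\ell}.
\]
H\"older equivalence bounds the left side below by a multiple of a power of $\ell$. This gives \eqref{eq:criterion} for small $\tau$, and then for all $\tau$ because $M_\nu$ is nondecreasing.
\end{proof}

\subsection{A Single Scale and the Spectral Distance}
The two remaining distances give little or no weight to small times. They are stable, but they resolve the geometry much less well.

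\begin{theorem}\label{thm:log}
Fix $t_0\in(0,1]$ and $p\in[1,\infty]$, and let constants also depend on $t_0$. For $X,Y\in\M$, both $\GW^{t_0}_p(X,Y)$ and $\GW^{\rm spec}_p(X,Y)$ are at most $C\,\Phi(\GW_\infty(X,Y))$. Conversely, for $T\ge C$,
\begin{align*}
\GW_p^{t_0}(X,Y)\le e^{-T}\quad&\Longrightarrow\quad\GW_\infty(X,Y)\le C\sqrt{\log T}\;T^{-1/2},\\
\GW_p^{\rm spec}(X,Y)\le e^{-T}\quad&\Longrightarrow\quad\GW_\infty(X,Y)\le C\sqrt{\log T}\;T^{-1}.
\end{align*}
Both implications are optimal up to the factor $\sqrt{\log T}$.
\end{theorem}

\begin{proof}
The upper bounds follow from \eqref{eq:uniform} for $t\le1$ and from Theorem~\ref{thm:main} for $t\ge1$.

For the converse, suppose that some coupling and some $s\in(0,1]$ satisfy
\begin{equation}\label{eq:op}
\|P^X_s-P^Y_s\|_{\rm op}\le e^{-Ms},\qquad\text{where }M\ge C\text{ and }t:=(N+3)\frac{\log M}M\le s .
\end{equation}
For nonnegative operators $U,U'$ and $0<\theta\le1$, the L\"owner--Heinz inequality gives $\|U^\theta-U'^\theta\|_{\rm op}\le\|U-U'\|_{\rm op}^\theta$. Taking $\theta=t/s$, we obtain $\|P^X_t-P^Y_t\|_{\rm op}\le M^{-N-3}$. The Hilbert--Schmidt norms of $P^X_t$ and $P^Y_t$ are at most $Ct^{-N/4}$, so
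\[
\|k_{2t}\|_{L^1(\gamma\otimes\gamma)}\le\|k_{2t}\|_{L^2(\gamma\otimes\gamma)}\le Ct^{-N/4}M^{-N-3}\le(2t)^{2+N/2}.
\]
Proposition~\ref{prop:inverse} now gives $\GW_\infty(X,Y)\le C\sqrt{(\log M)/M}$.

To verify \eqref{eq:op}, use
\[
\|P^X_s-P^Y_s\|_{\rm op}^2\le\|k_s\|_{L^2(\gamma\otimes\gamma)}^2\le Cs^{-N/2}\|k_s\|_{L^1(\gamma\otimes\gamma)} .
\]
Under the first hypothesis, \eqref{eq:op} holds with $s=t_0$ and $M=T/(3t_0)$. Under the second, take $s=4/T$. Some coupling then has $\|k_s\|_{L^1(\gamma\otimes\gamma)}\le Ce^{-T/2}$, so \eqref{eq:op} holds with $M=T^2/20$.

Finally, the circles of Example~\ref{ex:circles} have $\GW_\infty\ge\ell/8$. For small $\ell$ they satisfy $\GW^{t_0}_p\le Ce^{-c/\ell^2}$. Splitting the supremum over time at $t=\ell$ also gives $\GW^{\rm spec}_p\le Ce^{-c/\ell}$. This proves optimality.
\end{proof}

\subsection{Discussion, Limitations, and Future Work}
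Some geometric hypothesis is needed for any of these results. Making the density of a measure on an interval very small on a short central subinterval barely moves it in $\GW_\infty$, but sends $\lambda_1$ to zero. Our theorems do not cover heat kernels of arbitrary graphs, where (H5) is unavailable.

Three quantitative questions remain open. First, we have not determined the best power of the logarithm in Theorem~\ref{thm:main}, and we do not know whether Theorem~\ref{thm:eigen} needs a logarithm at all. Second, the exponent is shown to be optimal only for $\GW_\infty$. For finite $p$ we obtain every exponent below $p/(p+2N)$. Third, the inverse exponent $2N+7$ in Theorem~\ref{thm:nu} has not been optimized.

\end{document}
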